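# A Short Proof for Multi-View Clustering via Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Chaudhuri, Kakade, Livescu and Sridharan states that a mixture of $k$ Gaussians with two conditionally uncorrelated views can be clustered exactly after a projection by Canonical Correlation Analysis (CCA). Up to a logarithmic factor, it asks for a separation of only $k^{1/4}$ standard deviations, measured in the span of the means. Its proof rests on a matrix concentration theorem and on the Arora–Kannan theorem for nonspherical Gaussians.

We give a short, self-contained proof in which every probabilistic estimate is a scalar Chernoff bound. The assumptions, separation and CCA projection are unchanged, and the sample bound improves by logarithmic factors. For the final clustering step we use single linkage with a suitable dissimilarity in place of the Arora–Kannan subroutine. A change here is necessary: with that subroutine taken literally, the theorem is false.

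## 1 Introduction

In multi-view clustering, each object is observed twice, and the two observations are uncorrelated once the cluster of the object is known. All correlation between the views then comes from the cluster means. CCA can therefore find the span of the means even when the clusters are very wide in other directions.

Chaudhuri, Kakade, Livescu and Sridharan [CK08, CKLS09] turned this observation into a guarantee of exact clustering, with a number of samples nearly linear in the dimension. A proof of their guarantee has two tasks: to show that the projection is accurate, and to cluster the projected points. The second is the harder one. A projected cluster may have radius $\sqrt k$ standard deviations while the means are only about $k^{1/4}$ apart, and the clusters have different, unknown shapes. This paper carries out both tasks from first principles.

### 1.1 Related Work

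Vempala and Wang [VW02] reach a separation of order $k^{1/4}$ for spherical Gaussians by spectral projection. Arora and Kannan [AK05] treat Gaussians of arbitrary shape. They remove one cluster at a time by growing a ball and estimating its variance, and they analyze this process through an isoperimetric inequality. Later guarantees for semidefinite relaxations [Roy17, GV19] allow unequal covariances but need a separation of order at least $\sqrt k$, so they do not give the theorem considered here.

Two earlier arguments are closest to this paper.

1. The proof in [CK08], whose numbering we use when citing, is the only proof of the theorem that we know. It truncates the samples, applies the matrix concentration theorem of [RV07] three times, controls the singular subspace by contradiction, and leaves the clustering to Theorem 1 of [AK05].

2. The dissimilarity we use is due to Bunea, Giraud, Royer and Verzelen [BGRV16, Equation (19)], and was adapted to point clustering by Royer [Roy17]. They use it to choose neighbors, from which they estimate a bias term for a semidefinite program. Our Lemma 4 is close in spirit to that estimate [Roy17, Proposition 4]. The observation here is that the dissimilarity alone finishes the clustering at separation $k^{1/4}$.

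The remaining ideas are standard. Lemma 2 combines Bernstein's moment argument with a net, as in [Ver12]. Lemma 3 is an easy case of singular subspace perturbation [Wed72]. Merging two half-samples by comparing centers appears, for example, in [Mit26].

### 1.2 This Work

The main simplification is to compare two points only along lines determined by *other* sample points. Such a line is independent of the two points, so their noise along it is a one-dimensional Gaussian. Two points of one cluster are therefore close along every such line. Two points of different clusters are far apart along the line through a second point of each cluster.

As a result, the proof needs no isoperimetry, no concentration of squared distances, no estimates of cluster radii or variances, and no induction over clusters. A deterministic lemma of a few lines replaces the Arora–Kannan theorem. For the projection, one moment bound replaces the truncation and the appeal to [RV07].

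## 2 The Setting

We work in the model of [CK08]. A label $s\in\{1,\dots,k\}$, where $k\ge2$, equals $i$ with probability $w_i\ge w_{\min}>0$. Given the label, the sample $x=(x^{(1)},x^{(2)})\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ is Gaussian, with mean $(\mu_s^1,\mu_s^2)$ and a covariance that may depend on $s$. Put $d=d_1+d_2$.

As in [CK08], the mixture has mean zero and each view is in isotropic position, that is, $E[x^{(j)}(x^{(j)})^\top]=I$ for $j=1,2$. The cross-covariance is $\Sigma_{12}=E[x^{(1)}(x^{(2)})^\top]$.

**Assumption 1 (Multi-View Condition).** *For every $i$, $E[x^{(1)}(x^{(2)})^\top\mid s=i]=\mu_i^1(\mu_i^2)^\top$.*

**Assumption 2 (Non-Degeneracy Condition).** *The matrix $\Sigma_{12}$ has exactly $k-1$ nonzero singular values, the least of which is $\lambda_{\min}$.*

In particular $d\ge2(k-1)\ge k$. Also $\lambda_{\min}\le1$, by the Cauchy–Schwarz inequality.

Let $W$ be the span of $\mu_1^1,\dots,\mu_k^1$. Let $\sigma^*>0$ be the largest standard deviation of any component along a unit vector of $W$. We abbreviate
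$$w=w_{\min},\qquad \lambda=\lambda_{\min},\qquad \sigma=\sigma^*,\qquad \mu_i=\mu_i^1 .$$
For a set $A$ of samples, $\widehat\Sigma_{12}(A)$ is the average of $x^{(1)}(x^{(2)})^\top$ over $A$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and logarithms are natural.

### 2.1 A Summary of the Results

Two elementary facts explain why the method works.

**Lemma 1.** *(a) The column space of $\Sigma_{12}$ is $W$.*

*(b) For a unit vector $u$ in view $j$, the numbers $\gamma_i=E[(u\cdot x^{(j)})^2\mid s=i]$ satisfy $\sum_i w_i\gamma_i=1$, and hence $\gamma_i\le1/w$. In particular, $\sigma^2w\le1$.*

PROOF: By Assumption 1, $\Sigma_{12}=\sum_iw_i\mu_i^1(\mu_i^2)^\top$, so its column space lies in $W$. That space has dimension $k-1$, while $\dim W\le k-1$ because $\sum_iw_i\mu_i=0$. Part (b) follows from isotropy. $\square$

The main result is the following. Algorithm 1 is given in Section 3.

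**Theorem 1 (Gaussians).** *Let Assumptions 1 and 2 hold, and let $0<\delta<1$. Suppose that*
$$\|\mu_i-\mu_j\|\ge144\,\sigma k^{1/4}\sqrt{\log(n/\delta)}\quad\text{for all } i\ne j,
\qquad
n\ge10^5\,\frac{d+\log(1/\delta)}{\sigma^2\lambda^2w^2}.$$
*Then, with probability at least $1-\delta$, Algorithm 1 partitions $n$ independent samples exactly according to their labels.*

Theorem 1 of [CK08] draws the same conclusion from the hypotheses
$$\|\mu_i-\mu_j\|\ge C\sigma k^{1/4}\sqrt{\log(kn/\delta)},\qquad
n=c\,\frac{d}{\sigma^2\lambda^2w^2}\log^2\!\Big(\frac d{\sigma\lambda w}\Big)\log^2(1/\delta). \tag{1}$$
For $\delta\le1/2$, these imply our hypotheses when $C=144$ and $c=3\cdot10^5$. Indeed,
$$\frac d{\sigma\lambda w}\ge \frac d{\sqrt w}\ge2\sqrt2>e,\qquad 3d\log^2(1/\delta)\ge d+\log(1/\delta).$$
A restriction such as $\delta\le1/2$ is implicit in (1), since its sample size tends to $0$ as $\delta\to1$.

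The original algorithm finishes with the procedure in Section 3.5 of [AK05]. The guarantee for that procedure requires a separation and a sample size polynomial in $1/\delta$, which (1) does not supply. The next result shows that no other analysis of that procedure can close the gap. It is not used in the proof of Theorem 1.

**Proposition 1.** *Fix any $C,c>0$ and $0<\delta\le1/2$. There is a sequence of Gaussian mixtures satisfying Assumptions 1 and 2 and condition (1), with $n$ rounded up to an even integer, on which the CCA projection followed by the procedure in Section 3.5 of [AK05], run with the true $w_{\min}$, fails with probability tending to $1$.*

## 3 Clustering Algorithms

For points $y_1,\dots,y_m$ in a Euclidean space, the dissimilarity of [BGRV16] is
$$\rho(a,b)=\max_{p,q\notin\{a,b\}}\frac{|(y_a-y_b)\cdot(y_p-y_q)|}{\|y_p-y_q\|},\qquad\text{with } 0/0=0 .$$
Single linkage under $\rho$ starts from singletons. It repeatedly finds the pair of points in different clusters with the least $\rho$, and merges their clusters.

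The algorithm receives only the number $k$ and the $n$ samples, with $n$ even. Steps 1 and 2 are those of [CK08], and Step 3 replaces the Arora–Kannan procedure. Step 4 joins the two halves, which [CK08] leaves implicit.

**Algorithm 1.**

1. Split the samples at random into halves $A$ and $B$.
2. Let $P_A$ and $P_B$ be the orthogonal projections onto the spans of the top $k-1$ left singular vectors of $\widehat\Sigma_{12}(A)$ and $\widehat\Sigma_{12}(B)$. Map each $x\in B$ to $P_Ax^{(1)}$, and each $x\in A$ to $P_Bx^{(1)}$.
3. In each half, run single linkage under $\rho$ on the projected points until $k$ clusters remain.
4. Merge each cluster of $A$ with the cluster of $B$ whose centroid is nearest to its own. Centroids are computed from the unprojected points $x^{(1)}$.

The algorithm runs in polynomial time. Evaluating $\rho$ directly takes $O(n^4k)$ operations.

## 4 Proofs

We first estimate the cross-covariance, then analyze the projection, and then analyze the linkage step.

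**Lemma 2 (Sample Complexity Lemma).** *If $A$ consists of $m$ independent samples and $0<\epsilon\le1$, then*
$$\Pr\big[\|\widehat\Sigma_{12}(A)-\Sigma_{12}\|>\epsilon\big]\le9^d\,e^{-mw\epsilon^2/512}.$$

PROOF: Fix unit vectors $u,v$, and put $X=u\cdot x^{(1)}$, $Y=v\cdot x^{(2)}$ and $Z=XY$. Given $s=i$, we may write $X=\alpha+\tau g$, where $g$ is standard normal and $\alpha^2+\tau^2=\gamma_i$. For an integer $r\ge1$ we have $1\le Eg^{2r}\le2^rr!$, so Minkowski's inequality gives
$$E[X^{2r}\mid s=i]\le(|\alpha|+|\tau|)^{2r}\,2^rr!\le r!\,(4\gamma_i)^r .$$
By Lemma 1(b), $EX^{2r}\le r!\,w(4/w)^r$. The same bound holds for $EY^{2r}$, and hence for $E|Z|^r$ by Cauchy–Schwarz. Thus, for $0\le\theta\le w/8$,
$$Ee^{\theta Z}\le1+\theta EZ+w\sum_{r\ge2}(4\theta/w)^r\le\exp\big(\theta EZ+32\theta^2/w\big).$$
Let $G=\widehat\Sigma_{12}(A)-\Sigma_{12}$. The quantity $u^\top Gv$ is an average of $m$ independent copies of $Z-EZ$. Markov's inequality with $\theta=w\epsilon/128$ therefore gives
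$$\Pr[u^\top Gv>\epsilon/2]\le e^{-mw\epsilon^2/512}.$$

By comparing volumes, the unit sphere of $\mathbb R^{d_j}$ has a $1/4$-net of at most $9^{d_j}$ points. Approximating the top singular vectors of $G$ by net points gives $\|G\|\le\max u^\top Gv+\|G\|/2$, where the maximum is over the two nets. A union bound over these at most $9^d$ pairs finishes the proof. $\square$

**Lemma 3 (Projection Subspace Lemma).** *Suppose that $\|\widehat\Sigma_{12}(A)-\Sigma_{12}\|\le\epsilon$, where $\epsilon=\lambda\sigma\sqrt w/4$. Then $\|P_Av\|\ge\|v\|/2$ for all $v\in W$. Moreover, every component has standard deviation at most $3\sigma$ along every unit vector in the range of $P_A$.*

PROOF: Write $P=P_A$ and $\widehat\Sigma_{12}=\widehat\Sigma_{12}(A)$. The matrix $P\widehat\Sigma_{12}$ is a best approximation of rank at most $k-1$ to $\widehat\Sigma_{12}$, and $\Sigma_{12}$ has rank $k-1$. Hence $\|(I-P)\widehat\Sigma_{12}\|\le\epsilon$, and so $\|(I-P)\Sigma_{12}\|\le2\epsilon$. By Lemma 1(a), each $v\in W$ equals $\Sigma_{12}z$ for some $z$ with $\|z\|\le\|v\|/\lambda$. Therefore
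$$\|v-Pv\|\le\tfrac12\sigma\sqrt w\,\|v\|\le\tfrac12\|v\| ,$$
which proves the first claim.

Both $W$ and the range of $P$ have dimension $k-1$. So, by the first claim, every unit vector $u$ in that range equals $Pv$ for some $v\in W$ with $\|v\|\le2$. Write $u=v-(v-Pv)$. By the definition of $\sigma$ and Lemma 1(b), the standard deviation of $u\cdot x^{(1)}$ in any component is at most
$$\sigma\|v\|+\|v-Pv\|/\sqrt w\le2\sigma+\sigma. \qquad\square$$

The next lemma is where the exponent $1/4$ arises.

**Lemma 4 (Linkage Lemma).** *Let $y_a=\nu_{s(a)}+\xi_a$, for $a=1,\dots,m$, be points in a Euclidean space of dimension at most $k$. Suppose that each label in $\{1,\dots,k\}$ occurs at least twice among the $s(a)$. Let $t>0$, and suppose that $\|\nu_i-\nu_j\|\ge8k^{1/4}t$ for $i\ne j$. Suppose also that, for every $a$,*
$$|\xi_a\cdot u|\le t\|u\| \tag{2}$$
*whenever $u$ is (i) a vector of a fixed orthonormal basis, (ii) a difference $\nu_i-\nu_j$, or (iii) a difference $y_p-y_q$ with $p,q\ne a$. Then single linkage under $\rho$, stopped at $k$ clusters, returns the partition by labels.*

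PROOF: If $s(a)=s(b)$, then $y_a-y_b=\xi_a-\xi_b$, so $\rho(a,b)\le2t$ by (iii).

If $s(a)\ne s(b)$, put $h=\nu_{s(a)}-\nu_{s(b)}$ and $D=\|h\|$. Choose $p\ne a$ with the label of $a$, and $q\ne b$ with the label of $b$. Let $u=y_p-y_q=h+\xi_p-\xi_q$. By (i), $\|\xi_p\|$ and $\|\xi_q\|$ are at most $t\sqrt k$. Together with (ii) and $D\ge8k^{1/4}t$, this gives
$$h\cdot u\ge D^2-2tD\ge\tfrac34D^2,\qquad 4t\|u\|\le4tD+8t^2\sqrt k\le\tfrac58D^2 .$$
Hence $h\cdot u>4t\|u\|$. By (iii),
$$(y_a-y_b)\cdot u\ge h\cdot u-2t\|u\|>2t\|u\|,$$
so $\rho(a,b)>2t$.

Single linkage therefore completes all merges within labels before it makes any merge across labels. $\square$

It remains to verify (2), which takes one union bound.

PROOF (of Theorem 1): Put $t=9\sigma\sqrt{\log(n/\delta)}$, so that $\|\mu_i-\mu_j\|\ge16k^{1/4}t$ for $i\ne j$. Since $\lambda\le1$ and $\sigma^2w\le1$,
$$nw\ge n\sigma^2w^2\ge10^5\big(d+\log(1/\delta)\big). \tag{3}$$

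Call a half *accurate* if it satisfies the hypothesis of Lemma 3. By Lemma 2, the probability that some half is not accurate is at most
$$2\cdot9^d\exp(-n\sigma^2\lambda^2w^2/16384)\le2\cdot9^de^{-6d}\delta^6\le\delta/3 .$$
Call a half *full* if every label occurs in it at least $nw/4$ times. By (3), this number is at least $2$. A binomial variable with mean $M$ falls below $M/2$ with probability at most $e^{-M/8}$. So, by (3) and $k\le d$, the probability that some half is not full is at most $2ke^{-nw/16}\le\delta/3$.

Now condition on the samples in $A$ and on the labels in $B$, and suppose that $A$ is accurate and $B$ is full. The projected points of $B$ are $y_a=\nu_{s(a)}+\xi_a$, where $\nu_i=P_A\mu_i$ and the $\xi_a$ are independent centered Gaussians. By Lemma 3, $\|\nu_i-\nu_j\|\ge8k^{1/4}t$ for $i\ne j$. Fix an orthonormal basis of the range of $P_A$. Let $\bar x_i$ be the average of $x^{(1)}$ over the samples of $B$ with label $i$. Consider two families of scalar random variables.

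- The variables $\xi_a\cdot u/\|u\|$, for $u$ of type (i), (ii) or (iii) in Lemma 4. In each case $u$ is independent of $\xi_a$. Given $u$, the variable is a centered Gaussian, with standard deviation at most $3\sigma$ by Lemma 3.
- The coordinates of the vectors $\sqrt d\,(\bar x_i-\mu_i)$. These are centered Gaussians, with variance at most $4d/(nw^2)\le\sigma^2$ by Lemma 1(b) and (3).

There are at most $\frac n2\big(k+k^2+\frac{n^2}4\big)+kd\le n^3$ of these variables. Each exceeds $t$ in absolute value with probability at most $2e^{-t^2/(18\sigma^2)}\le2\delta/n^4$. So none of them does, except with probability $2\delta/n$. In that case Step 3 clusters $B$ correctly, by Lemma 4, and $\|\bar x_i-\mu_i\|\le t$ for every $i$.

The same argument applies with $A$ and $B$ exchanged. Thus, except with probability $2\delta/3+4\delta/n\le\delta$, both halves are clustered correctly and every centroid lies within $t$ of the corresponding mean. Centroids with the same label are then at most $2t$ apart, and centroids with different labels are at least $14t$ apart. Step 4 therefore merges the correct pairs. $\square$

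This completes the proof of the main theorem. We end by showing why the original subroutine had to be replaced.

PROOF (of Proposition 1): Let $k=2$, $w=1/2$, $d_1=1$ and $d\to\infty$. Put $\sigma=(\log d)^{-3/4}$ and $\mu=\sqrt{1-\sigma^2}$. For a uniform sign $s$ and independent standard normals $g_1,\dots,g_d$, set
$$x^{(1)}=s\mu+\sigma g_1,\qquad x^{(2)}=(s\mu+\sigma g_2,\ g_3,\dots,g_d).$$
Both views are isotropic, and Assumptions 1 and 2 hold with $\lambda=\mu^2\to1$. The value of $n$ in (1) satisfies $\log n\sim\log d$. Hence $\sigma\sqrt{\log(2n/\delta)}\to0$, and the separation in (1) holds for large $d$. Since $d_1=k-1$, the CCA projection is the identity.

Run the procedure of [AK05, Section 3.5] on $N$ of the points, where $N=n/2$ or $N=n$. Its Steps 1–4 choose a ball centered at a sample point and containing a set $Q'$ of at least $3wN/4=3N/8$ points. They also compute the variance $\beta'$ of $Q'$. Its Step 5 outputs, as one cluster, all points in a concentric ball of radius at least $3\sqrt{\beta'}\log N$.

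The density of $x^{(1)}$ is at most $0.4/\sigma$, so every interval of length $\sigma/4$ has probability at most $1/10$. The empirical distribution function is uniformly within $\eta$ of the true one, except with probability $2e^{-2N\eta^2}$ [Mas90]. Taking $\eta=1/80$, we find that with probability tending to $1$ every such interval contains at most $N/8$ points. Then at least two thirds of $Q'$ lies farther than $\sigma/8$ from the mean of $Q'$, so $\beta'\ge\sigma^2/96$. The output ball thus has radius at least $0.3\,\sigma\log N$, which tends to infinity.

On the other hand, all the points lie in $[-2,2]$, except with probability $2ne^{-1/(2\sigma^2)}\to0$. So, with probability tending to $1$, both labels occur and the procedure puts every point in one cluster. $\square$

## References

[AK05] S. Arora and R. Kannan. Learning mixtures of separated nonspherical Gaussians. *Annals of Applied Probability*, 15(1A):69–92, 2005.

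[BGRV16] F. Bunea, C. Giraud, M. Royer, and N. Verzelen. PECOK: a convex optimization approach to variable clustering. arXiv:1606.05100, 2016.

[CK08] K. Chaudhuri and S. M. Kakade. Multi-view clustering via canonical correlation analysis. Technical Report TTI-TR-2008-5, Toyota Technological Institute at Chicago, 2008.

[CKLS09] K. Chaudhuri, S. M. Kakade, K. Livescu, and K. Sridharan. Multi-view clustering via canonical correlation analysis. In *Proceedings of ICML*, pages 129–136, 2009.

[GV19] C. Giraud and N. Verzelen. Partial recovery bounds for clustering with the relaxed K-means. arXiv:1807.07547, 2019 version.

[Mas90] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3):1269–1283, 1990.

[Mit26] P. Mitra. A simple algorithm for clustering discrete distributions. arXiv:2604.23512, 2026. Excerpted from a PhD thesis, Yale University, 2008.

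[Roy17] M. Royer. Adaptive clustering through semidefinite programming. arXiv:1705.06615, 2017.

[RV07] M. Rudelson and R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. *Journal of the ACM*, 54(4), 2007.

[Ver12] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, Chapter 5. Cambridge University Press, 2012.

[VW02] S. Vempala and G. Wang. A spectral algorithm for learning mixtures of distributions. In *Proceedings of FOCS*, 2002.

[Wed72] P.-Å. Wedin. Perturbation bounds in connection with singular value decomposition. *BIT*, 12:99–111, 1972.
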